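# An Exponential Separation Between Breadth-First Search and Restarting Random Walks on a Cayley Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Breadth-first search (BrFS) and restarting random walks (RRW) are standard ways of escaping a heuristic plateau. On a uniform tree with one random goal at depth $d$, well-tuned RRW is within a factor $O(d)$ of BrFS. We ask whether RRW stays competitive on Cayley graphs, which are just as homogeneous but have transpositions. We construct a bounded-degree Cayley graph on which BrFS finds any goal at depth $d$ in $\exp(o(d))$ steps, while unbiased RRW needs $\exp(\Omega(d))$ expected steps under every restart policy. This holds for a worst-case goal and for a single goal drawn uniformly at that depth. The underlying result is a finitely generated group of subexponential growth whose Green function decays exponentially along a geodesic ray. Conversely, on every undirected Cayley graph of fixed degree, RRW with a suitable restart depth takes $N^{O(\log N)}$ expected steps, where $N$ counts the vertices up to the goal depth.

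## 1 Introduction

A greedy planner that reaches a plateau must search without guidance until the heuristic improves. Enforced hill-climbing does this with *breadth-first search (BrFS)* (Hoffmann and Nebel 2001). Other planners use *restarting random walks (RRW)*, which need almost no memory (Nakhost and Müller 2009).

Platnick and Valenzano (2024) compared the two on uniform trees. Their formulas show that with a single random goal at depth $d$, RRW restarting at that depth is at most $2d$ times slower than BrFS. They expected *transpositions*, meaning different paths to the same state, to favour BrFS. The size of this effect is left open there and in the sequel (Platnick et al. 2026).

On irregular graphs a large effect is easy to produce. Attach a three-dimensional grid to every vertex of a ray. BrFS remains polynomial, but every grid swallows the walk with constant probability. Such traps cannot be planted in a Cayley graph, such as the state space of a permutation puzzle, because every vertex looks the same. There, BrFS is subexponential only when exponentially many paths merge, and merging paths also help a random walk. One might therefore expect RRW to be subexponential whenever BrFS is.

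Our main result, Theorem 5.5, shows that this is false. We construct a Cayley graph with $\exp(o(d))$ vertices within distance $d$ of the start, together with a geodesic ray $x_0,x_1,\dots$ such that

$$\mathbb P[\text{simple random walk ever visits }x_d]\le \exp(-cd)$$

for a constant $c>0$ and all large $d$. On any bounded-degree graph this probability is at least $\exp(-O(d))$. So the transpositions that make BrFS subexponential gain the walk no more than a constant factor in the exponent. The runtime separation also holds on finite permutation puzzles with $O(d^4)$ tiles and a fixed number of moves. To our knowledge, no group of subexponential growth was known to have exponentially small hitting probabilities.

We first give general runtime bounds, then build the state space, and then compare the algorithms on it.

## 2 Preliminaries

A search task $\mathcal S$ consists of a graph, a start vertex and a set of goals. The *level* of a vertex is its distance from the start, and the *goal level* $d\ge1$ is the least level of a goal. We write $N(d)$ for the number of vertices of level at most $d$. Runtime is the number of goal tests.

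All Cayley graphs are undirected, have finite degree, and start at the identity. The level of a group element $x$ is its word length $|x|$. Growth is *subexponential* if $N(d)=\exp(o(d))$. The *Green function* at $x$ is the expected number of visits to $x$ by an unending walk. For a transient walk it is a constant multiple of the probability of ever visiting $x$.

### 2.1 Breadth-First Search (BrFS)

BrFS tests vertices in order of level and discards duplicates. Its runtime therefore satisfies $B(\mathcal S)\le N(d)$.

### 2.2 Restarting Random Walks (RRW)

RRW runs independent walks from the start. Each step moves to a uniformly random neighbour and tests it. A *restart policy* decides when to abandon a walk, after at least one step. It may use a constant depth, the schedule of Luby, Sinclair, and Zuckerman (1993), or any rule depending on the history. We write $R(\mathcal S)$ for the runtime.

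The analysis also uses *lazy* walks, which stay in place with a fixed probability of at most $1/2$ and otherwise move as above.

## 3 General Expected Runtime Analysis

We begin with a lower bound that covers all restart policies.

**Theorem 3.1.** *Suppose $\mathcal S$ has a single goal $x$, and a lazy walk is at $x$ with probability at most $\varepsilon$ at every time. Then $\mathbb E[R(\mathcal S)]\ge 1/(8\sqrt\varepsilon)$ under every restart policy.*

*Proof.* With probability at least $1/2$, the lazy walk makes $T$ moves within $4T$ steps, independently of where those moves lead. So an ordinary walk visits $x$ within $T$ steps with probability at most $8T\varepsilon$. The first $T$ tests of RRW involve at most $T$ walks, each of length at most $T$. Hence $\mathbb P[R(\mathcal S)\le T]\le 8T^2\varepsilon$. Take $T=\lfloor 1/(4\sqrt\varepsilon)\rfloor$. ∎

The next theorem limits how badly RRW can do on a Cayley graph. Its proof uses the entropy method of Erschler and Karlsson (2010).

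**Theorem 3.2.** *Let $\mathcal S$ be a task on a Cayley graph of degree $\Delta$, with goal level $d$ and $N=N(d)$. Some constant restart depth gives $\mathbb E[R(\mathcal S)]\le N^{C\ln N}$, where $C$ depends only on $\Delta$.*

*Proof.* Constants here may depend on $\Delta$. Note that $d<N$. We may assume that $d/\ln N$ exceeds a large constant, since otherwise the trivial success probability $\Delta^{-d}$ suffices.

Let $X_t$ be the walk with holding probability $1/2$, with law $\mu_t$ and entropy $\eta_t$. The bound $\mu_t(x)\le2\exp(-|x|^2/2t)$ of Carne (1985) and Varopoulos (1985) gives $\mathbb E|X_t|^2\le 2t(\eta_t+1)$. Also, $N(r)\le N^{1+r/d}$ by submultiplicativity. For $t=\lfloor d^2/\ln N\rfloor$, it follows that

$$\eta_t\le\ln(t+1)+\Bigl(1+\frac{\mathbb E|X_t|}{d}\Bigr)\ln N\le C\ln N+\sqrt{2(\eta_t+1)\ln N}.$$

Thus $\eta_t=O(\ln N)$. Entropy increments are nonincreasing (Kaimanovich and Vershik 1983), so

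$$\sum_s\mu_1(s)\,\mathrm{KL}(s\mu_t\,\|\,\mu_{t+1})=\eta_{t+1}-\eta_t\le\eta_t/t=O\bigl((\ln N/d)^2\bigr).$$

Now use $\mathrm{KL}(\nu\|\nu')\ge\|\sqrt\nu-\sqrt{\nu'}\|_2^2$ and the triangle inequality. They give $\|\sqrt{y\mu_t}-\sqrt{\mu_t}\|_2=O(|y|\ln N/d)$ for every $y$. Hence $y\mu_t$ and $\mu_t$ are within total variation $1/2$ when $|y|\le cd/\ln N$, for a small constant $c$.

By Markov's inequality, the set where $\mu_t\ge\exp(-8\eta_t)$ has $\mu_t$-mass at least $7/8$. For such $y$, therefore,

$$\mu_{2t}(y)=\sum_x\mu_t(x)\,(y\mu_t)(x)\ge\tfrac38\exp(-8\eta_t)=N^{-O(1)}.$$

A goal at level $d$ is a product of $m=O(\ln N)$ such elements. So a walk of depth $2tm$ succeeds with probability at least $N^{-O(\ln N)}$. ∎

In particular, if RRW is exponential for every restart depth, then $N(d)\ge\exp(\Omega(\sqrt d))$.

## 4 A State Space with Many Transpositions

The construction depends on a large odd constant $M$, chosen in Section 5. Groups act on the right.

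### 4.1 Boards

Let $H=\mathrm{Alt}(5)$ and $h=(12)(34)$. Let $A_0,A_1$ be copies of $H^3$, and let $\Gamma=A_0*A_1$ be their free product. A *letter of type $s$* is an element of $A_s$, possibly the identity. Put $a_s=(h,h,h)\in A_s$. A word is *straight* if it alternates between $a_0$ and $a_1$.

A *block of type $s$ driven by $i\in\mathbb Z/3$* is a transitive $H$-set on which $A_s$ acts through its $i$th coordinate. We *glue* blocks of opposite types by identifying one point of each. A point in no block of type $s$ is fixed by $A_s$.

A *chain* is a sequence of copies of $\{1,\dots,5\}$, of alternating types, with point 2 of each glued to point 1 of the next. It is *attached* to a point by gluing point 1 of its first block there.

For $i\in\mathbb Z/3$ and $z\in H\setminus\{h\}$, the *board* $Y=Y(i,z)$ has four parts.

1. The **corridor** is a chain of $M-3$ blocks driven by $i$. Its first block has type 0 and its last has type 1.
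2. The two **caps** are copies of the coset space $\langle z\rangle\backslash H$, driven by $i$. The left cap has type 1. Its point $\langle z\rangle h$ is glued to point 1 of the first corridor block, and its point $\langle z\rangle$ is called $p_0$. The right cap has type 0. Its point $\langle z\rangle h$ is glued to point 2 of the last corridor block, and its point $\langle z\rangle$ is called $p_1$.
3. The two **pendants** are chains of two blocks. One is driven by $i+1$ and attached to point 3 of the first corridor block. The other is driven by $i+2$ and attached to point 3 of the last.
4. The **tail** is a chain of $M^3$ blocks driven by $i$, attached to point 4 of the first corridor block.

Elements of $H$ have order 1, 2, 3 or 5, so $h\notin\langle z\rangle$. Thus $p_s$ is unglued and is fixed by $A_s$. It takes $M-1$ moves to get from $p_0$ to $p_1$, and we call the $M$ points on that route the *spine*. Each cap has between 12 and 60 points, and $4M^3\le|Y|\le M^4$.

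### 4.2 Sections and Groups

Place a token on $y\in Y$ and apply the letters of a word $w$ in order. The token *receives* every letter of type $s$ that is applied while it is on $p_s$. The received letters form the *section* $w|_y$. Each letter is received by exactly one token, and

$$(ww')|_y=w|_y\;w'|_{yw}.$$

Because $A_s$ fixes $p_s$, the value of $w|_y$ in $\Gamma$ depends only on the value of $w$.

List the 177 boards periodically as $Y_1,Y_2,\dots$. Words act on $Y_1\times\dots\times Y_k$ by the recursion

$$(y_1,y_2,\dots)\,w=\bigl(y_1w,\ (y_2,\dots)\,w|_{y_1}\bigr).$$

Let $G_k$ be the resulting permutation group, and define $G_\infty$ in the same way on infinite sequences. Each $G_k$ is a quotient of $G_\infty$.

The generators of our Cayley graphs are the $2(60^3-1)$ non-identity letters. These are distinct permutations, since each $A_s$ acts faithfully on a board and each of its non-identity elements moves an unglued point. Let $x_d$ be the value of the straight word of length $d$ that starts with $a_0$.

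**Lemma 4.1.** *The spine sections of a straight word of length $r$ are straight, have lengths $\lfloor r/M\rfloor$ or $\lceil r/M\rceil$, and have total length $r$. If $r\le M^{k-1}$, no shorter word has the same action on $k$ consecutive boards.*

*Proof.* A straight word bounces each spine token between $p_0$ and $p_1$, so that the token receives every $M$th letter. This gives the first claim.

The second claim is clear for $k=1$. For larger $k$, any word with the same action has sections with the same actions on the remaining boards. By induction, its spine sections have total length at least $r$. ∎

The caps make the growth subexponential, by a version of the argument of Grigorchuk (1984).

**Lemma 4.2.** *$G_\infty$ has subexponential growth.*

*Proof.* Take a shortest word of length $n$, and call a letter *crooked* if it is neither $a_0$ nor $a_1$. Take all sections through 177 successive boards. After each board, reduce the words by merging adjacent letters of equal type and deleting identities. Let $\lambda$ be the total loss of length. At most $2\lambda$ of the original letters ever take part in a merge.

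Any other crooked letter has some coordinate $i$ with a value $z\ne h$. On the board $Y(i,z)$ it fixes both $p_0$ and $p_1$. Unless it is then first or last in its word, its two neighbours are received consecutively by one token. Each such pair loses at least one unit of length, and different crooked letters give different pairs. The number of words is bounded, so the original word has at most $3\lambda+O(1)$ crooked letters.

Let $\omega=\lim N(n)^{1/n}$, and suppose $\omega>1$. For a small enough $\varepsilon>0$, there are $O(\omega^{n/2})$ shortest words of length $n$ with at most $\varepsilon n$ crooked letters. Every other element of length $n$ is determined by a permutation of $Y_1\times\dots\times Y_{177}$ and boundedly many elements of $G_\infty$ of total length at most $(1-\varepsilon/3)n+O(1)$. There are at most $\omega^{(1-\varepsilon/3)n+o(n)}$ of these. Both counts contradict the definition of $\omega$. ∎

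The pendants allow a short word to deliver letters without moving any token. The proof uses a commutator trick familiar from Neumann (1986) and Wilson (2004).

**Lemma 4.3.** *There is an even $W$, independent of $M$, such that for every board and every $(u_0,u_1)\in A_0\times A_1$, some word of length at most $W/2$ fixes every point, has section $u_s$ at $p_s$, and has trivial sections elsewhere. Here sections are evaluated in $\Gamma$.*

*Proof.* Call a word *pure* if all its sections are trivial. Call a set of at least three points *controlled* if pure words realize all its even permutations while fixing all other points. The union of two intersecting controlled sets is controlled, since their alternating groups generate the alternating group of the union.

Take one letter of each type, nontrivial only in coordinate $i+1$. Let them act as $(234)$ on the first block of the left pendant and as $(134)$ on the second. They fix $p_0$ and $p_1$, and their supports share exactly one point. Their commutator is therefore a pure 3-cycle. Its support $U$ is controlled and contains a point fixed by $A_0$ and a point fixed by $A_1$.

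If a pure word fixes $p_0$ and $p_1$, its conjugate by a letter is pure. So while $U$ avoids $p_0$ and $p_1$, its images under $A_s$ are controlled and share a point. We may therefore enlarge $U$ by any block that it meets. Add, in order, the first pendant block, the first corridor block and the left cap.

For an unglued point $q\ne p_0$ of that cap, choose a pure 3-cycle $\pi$ on unglued cap points with $p_0\pi=q$. For $u\in A_0$, the word $u\pi^{-1}u^{-1}\pi$ fixes every point. Its sections are $u$ at $p_0$ and $u^{-1}$ at $q$, and are trivial elsewhere. The commutator of two such words with different points $q$ has section $[u,u']$ at $p_0$ and trivial sections elsewhere. As $A_0$ is perfect, products of these give every $u_0$.

The right end is symmetric. We used boundedly many steps on sets of bounded size, so the word lengths are bounded independently of $M$. ∎

## 5 Comparing BrFS and RRW on Cayley Graphs

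Taking spine sections $J$ times splits $x_d$ into $M^J$ straight words. With $M^J$ proportional to $d$, a walk at $x_d$ must match linearly many targets at once. This would be exponentially unlikely if the sections of the walk were independent, but they are all driven by the same letters.

We will reveal enough information to make the sections independent, and show that most of them remain random. The difficulty is that revealed letters could accumulate over the $J$ rounds. The corridor and the tail prevent this.

Until Section 5.4, the positive constants $C,c,\delta$ are independent of $M$, and $M$ is assumed sufficiently large. Set

$$\tau=130,\qquad \tau'=10\tau^2W,\qquad D=M^{16},\qquad Q=M^{24}.$$

### 5.1 Sources and Their Children

A *cell* is a word of $W$ letters. A *fixed* cell is deterministic. A *fresh* cell has prescribed alternating types and independent uniform letters. A *source* is a finite sequence of independent cells, each designated fixed or fresh. We identify cells with their positions $1,2,\dots$.

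For disjoint sets of positions $K$ and $S$, let

$$\ell_K(S)=\sum_{j\in S}\log_M\bigl(2\,\mathrm{gap}(j)\bigr),$$

where $\mathrm{gap}(j)$ is the distance from $j$ back to the previous element of $S\cup K\cup\{0\}$. Since $2(g+g')\le(2g)(2g')$ for positive integers, $\ell_K(S)$ is increasing in $S$. Since adding points only shortens gaps, disjoint sets satisfy

$$\ell_K(S\cup S')\le\ell_K(S)+\ell_{K\cup S}(S').\tag{1}$$

A *core* of a source is a set $K$ of fixed cells such that

$$|S|\le5\,\ell_K(S)\quad\text{for every set $S$ of fixed cells outside $K$.}\tag{2}$$

The fixed cells outside $K$ are *strays*, and (2) says that they are sparse. Let $\Phi(\sigma)$ be the least size of a core of the source $\sigma$. We will use the following consequence of (2).

**(F)** In a core-free stretch that begins at position 1 or just after a core cell, at most half of the cells are strays.

Otherwise its strays $S$ would have mean gap less than 2, so $\ell_K(S)\le|S|\log_M4<|S|/5$ by concavity. In particular, a source with $n$ cells and no fresh cell has $\Phi=n$.

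Now fix a board, a *parent* source $\sigma$, and a minimum core $K$. We construct one *child* source for each spine token.

**Signals.** For each pair $(u_0,u_1)$ and each of the two alternating type patterns, pad the word of Lemma 4.3 with identities to form a cell. A fresh cell that takes one of these values is a *signal*. Reveal which fresh cells are signals, and reveal the values of all other cells. The pairs carried by the signals remain independent and uniform. We treat a signal as moving no token and handing $u_s$, at its first letter position, to the token on $p_s$. This preserves all sections in $\Gamma$.

**Syllables.** Follow one spine token. Multiply each maximal run of received letters of one type into a single letter, called a *syllable*. A syllable is *born* when its first factor arrives, and is *random* if one of its factors comes from a signal. Consecutive births are at least $M$ letter positions apart.

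**Child cells.** Put the syllables, in order of birth, into child cells. With $t_0=0$, child cell $j$ *closes* at the first parent cell $t_j$ in which one of the following happens:

- a syllable is born when cell $j$ already holds $W$ syllables, in which case the new syllable goes into cell $j+1$;
- failing that, $t_j=t_{j-1}+Q$, which we call a *timeout*.

A syllable keeps all its factors, including any that arrive after a timeout. The cell left open at the end is the *final* cell. Pad short cells with identities.

The *window* of a closed cell $j$ consists of parent cells $t_{j-1}+1,\dots,t_j$. Its length is between $M$ and $Q$. Call a parent cell *active* if the token begins it within $2M$ moves of $p_0$. A closed child cell is

- *tainted* if its window contains an active core cell or at least $Q/4$ core cells;
- *crowded* if its window contains $\tau$ strays within $\tau'$ consecutive positions;
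- *defective* if it times out or has a syllable that is not random;
- *unlucky* if it is defective but neither tainted nor crowded.

These properties are determined when the cell closes. A cell whose window consists entirely of core cells is tainted, whether it closes by a birth or by a timeout.

Let $T$ be the set of tainted cells, and let $T^+$ consist of these and their immediate successors. Declare the defective cells, the cells in $T^+$ and the final cell to be fixed. Declare all others fresh.

Do this for every spine token, and reveal all signal letters not used in a fresh child cell. Each signal letter enters only one syllable, and a product containing an independent uniform factor is uniform. So, **conditional on everything revealed, the $M$ children are independent sources**. Their products are the spine sections of the parent.

### 5.2 Unlucky Cells Are Rare

In the next four lemmas, probabilities are over the fresh cells of the parent, which we expose from left to right.

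**Lemma 5.1.** *From any starting point, after a stretch containing at least $D$ fresh cells, the token is at each point with probability between $1/(2|Y|)$ and $2/|Y|$.*

*Proof.* A uniform letter of type $s$ acts on $\ell^2(Y)$ as the orthogonal projection $\Pi_s$ that averages over blocks of type $s$. Let $f$ be a unit vector of mean zero, and put $g=\Pi_0f$.

Suppose $\|g\|^2>1/2$. Then $g$ has an entry of magnitude at least $(2|Y|)^{-1/2}$ and an entry of the opposite sign. Some move on a path between them changes $g$ by at least $(2|Y|^3)^{-1/2}$. That move has type 1, so $\|g-\Pi_1g\|^2\ge1/(4|Y|^3)$.

In all cases, then, $\|\Pi_1\Pi_0f\|^2\le1-1/(4|Y|^3)$, and likewise in the other order. Fixed cells act as permutations. After $D$ fresh cells, the squared distance from the uniform distribution is at most $\exp(-M^4/4)\le1/(4|Y|^2)$. ∎

**Lemma 5.2.** *Conditional on the first $t_{j-1}$ parent cells, child cell $j$ closes and is unlucky with probability at most $C/M$.*

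*Proof.* **Timeouts.** The window of an unlucky timeout has fewer than $Q/4$ core cells and at most $\tau\lceil Q/\tau'\rceil\le Q/4$ strays. It therefore contains $\lfloor M^8/4\rfloor$ successive rounds with $D+1$ fresh cells each. These rounds are determined by $t_{j-1}$.

At the start of a round, choose a type $s$ different from that of the current syllable, if there is one. By Lemma 5.1, with conditional probability at least $cM^{-4}$, the last fresh cell of the round is a signal that finds the token on $p_s$. This forces a birth during the round. A timeout permits at most $W$ births, so an unlucky timeout has probability at most $1/M$.

**Syllables that are not random.** By a union bound, it suffices to treat one of the $W$ syllables of a cell that closes by a birth. Suppose it has type 0. The other case is the same with the ends exchanged.

Regard the corridor as blocks $1,\dots,M-3$ of a two-way infinite chain. Let $\zeta(y)$ be the least index of a block containing $y$. Set $\zeta=0$ on the remaining points of the left cap, left pendant and tail.

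After the parent cell in which the syllable is born, divide the token's motion into *attempts*. An attempt starts at the next cell boundary with $1\le\zeta\le2W$. It consists of a *trial* of $\tau'$ cells, followed by a possibly empty *excursion*. The excursion stops at the first boundary with $\zeta\le2W$ or $\zeta\ge M/2$, and in the latter case it *escapes*. The next syllable cannot be born before an escape.

The token is within $2M$ moves of $p_0$ during every attempt. So if the child cell is neither tainted nor crowded, then up to the first escape:

- each trial has no core cell and fewer than $\tau$ strays;
- each excursion has no core cell and no $\tau$ consecutive strays.

Call such trials and excursions *clean*.

A clean trial makes the syllable random with probability at least $\delta=60^{-3W\tau'}$. Indeed, it contains $10\tau W-1$ consecutive fresh cells. If all earlier fresh letters in the trial are identities, the token enters this run within $(\tau+2)W+1$ moves of $p_0$. The run can take it to $p_0$, one move per cell, and then supply a signal.

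We next show that an excursion is clean and escapes with probability at most $C/M$. Replace all cells from the first violation of cleanliness onward, and all cells beyond the end of the source, by fresh cells. Run the resulting sequence on the infinite chain. This agrees with the true motion during a clean excursion.

Modulo translation by two blocks, the chain has eight classes of points. For $w\in\Gamma$, sum the displacement $\zeta(yw)-\zeta(y)$ over one representative $y$ of each class. This defines a homomorphism $\Gamma\to\mathbb Z$, which vanishes because $\Gamma$ is generated by finite groups. So every cell has mean displacement zero when the class is uniform.

Among any $\tau$ consecutive cells, one is fresh. The projection argument of Lemma 5.1, applied to the eight classes, shows that the class converges to uniform geometrically, at a rate independent of $M$. Write $y_t$ for the position after cell $t$, and define

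$$f_t(y)=\zeta(y)+\sum_{u>t}\mathbb E[\zeta(y_u)-\zeta(y_{u-1})\mid y_t=y].$$

The series converges, $|f_t-\zeta|\le C$, and $f_t(y_t)$ is a martingale. The excursion starts with $\zeta\le(\tau'+2)W$ and keeps $0\le\zeta\le M$. Optional stopping bounds its escape probability by $C/M$.

Summing over the attempt in which the first escape occurs gives the bound $\sum_{n\ge1}(1-\delta)^nC/M\le C/(\delta M)$. ∎

### 5.3 Cores Do Not Accumulate

Let $r$ be the number of maximal runs of tainted cells in the child $\sigma_y$ of a spine token $y$.

**Lemma 5.3.** *There is a nonnegative integer random variable $\xi$, with $\mathbb P[\xi=n]\le8^{-n}$ for all $n$, such that*

$$\Phi(\sigma_y)\le|T|+3r+2\xi+1.$$

*Proof.* We first show that every set $S$ of crowded cells outside $T^+$ satisfies

$$|S|\le\ell_{T^+}(S).\tag{3}$$

From the window of each cell in $S$, choose $\tau$ strays within $\tau'$ consecutive positions. Call the resulting set $\widehat S$.

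Suppose $j\in S$ has gap $g$. Its predecessor is the origin, a member of $S$, or a member of $T^+$. In the last case, the predecessor's window or the window before it contains a core cell. In every case, the first stray chosen for $j$ has gap at most $Q(g+2)\le3Qg$. The other chosen strays have gaps at most $\tau'$. By (2),

$$130|S|=|\widehat S|\le5\ell_K(\widehat S)\le5\bigl(\ell_{T^+}(S)+25|S|\bigr),$$

which proves (3).

Among sets of closed fixed child cells outside $T^+$, choose $S^*$ maximizing $|S|-5\ell_{T^+}(S)$. By maximality and (1), the set $T^+\cup S^*$ together with the final cell is a core of the child. Comparison with the empty set gives $\ell_{T^+}(S^*)\le|S^*|/5$.

Let $U$ be the set of unlucky cells in $S^*$. The other cells of $S^*$ are crowded, so by (3) and monotonicity there are at most $|S^*|/5$ of them. Hence

$$|S^*|\le\tfrac54|U|,\qquad\ell_{T^+}(U)\le|U|/4.$$

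Put $\xi=|U|$ if $|U|>r$, and $\xi=0$ otherwise. Then $|S^*|\le2r+2\xi$ and $|T^+|=|T|+r$, which gives the stated bound on $\Phi$.

It remains to bound $\mathbb P[\xi=n]$ for $n\ge1$. Call the origin and the cell just after each tainted run *anchors*. If $\xi=n$, there are at most $n$ anchors. The predecessor of a cell of $U$ in $U\cup T^+\cup\{0\}$ is an anchor or another cell of $U$.

Thus $U$ can be encoded by its $n$ gaps and by the number of its cells that follow each anchor before the next. There are at most $4^n$ choices for these numbers. The gaps satisfy $\prod_i(2g_i)\le M^{n/4}$, so the number of choices for them is at most

$$M^{n/2}\Bigl(\sum_{g\ge1}(2g)^{-2}\Bigr)^n\le M^{n/2}.$$

For a fixed code, each designated cell is identified by the time its predecessor closes. By Lemma 5.2, the designated cells are in increasing order and all unlucky with probability at most $(C/M)^n$. Therefore $\mathbb P[\xi=n]\le(4C/\sqrt M)^n\le8^{-n}$. ∎

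The next lemma is the key step. The same coefficient $\gamma$ appears on both sides, so it can be iterated without loss in the exponent.

**Lemma 5.4.** *With $\gamma=1/(60MD)$, every source $\sigma$ satisfies*

$$\mathbb E\exp\Bigl(\gamma\sum_{y\in\mathrm{spine}}\Phi(\sigma_y)\Bigr)\le2\exp\bigl(\gamma\,\Phi(\sigma)\bigr).$$

*Proof.* Fix a spine token. Give weight 4 to the last cell of each tainted run and weight 1 to the other tainted cells. The total weight is $|T|+3r$. Charge each weight to an active core cell in its window, if there is one. Otherwise spread it equally over the at least $Q/4$ core cells in the window.

Cut the parent into *segments* after every $D$th fresh cell. Suppose segment $i$ has $n_i$ core cells, of which $v_i$ are active. We claim that its total charge is at most

$$X_i=\min\{4v_i+16n_i/Q,\ \ n_i/M+10D\}.$$

The first bound is immediate. For the second, consider the stretch from the first to the last core cell of the segment. By (F), it has at most $2D$ non-core cells, so it meets at most $(n_i+2D)/M+2$ windows. At most $2D+2$ of these have weight 4, because an untainted successor whose window lies inside the stretch must contain a non-core cell in that window. This proves the claim.

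At most $20M$ points are within $2M$ moves of $p_0$, while $|Y|\ge4M^3$ because of the tail. For $i\ge2$, condition on segments $1,\dots,i-2$. Segment $i-1$ has $D$ fresh cells, so by Lemma 5.1 each cell of segment $i$ is active with probability at most $10/M^2$.

Put $\beta=n_i/M$, $\kappa=10D$ and $\theta=1/(2\kappa)$. Under this conditioning, $X_i$ lies in $[0,\beta+\kappa]$ and has mean at most $\beta/2$. By convexity,

$$\mathbb E\,e^{\theta(X_i-\beta)}\le\frac{\beta+2\kappa}{2(\beta+\kappa)}\,e^{-\theta\beta}+\frac{\beta}{2(\beta+\kappa)}\,e^{1/2}\le\frac{\kappa}{\beta+\kappa}+\frac{\beta}{\beta+\kappa}=1.\tag{4}$$

The second inequality uses $e^{-x}\le1/(1+x)$ and $e^{1/2}\le2$.

Each $X_i$ is determined by the first $i$ segments. Iterating (4) shows that the sum of $X_i-n_i/M$ over even $i$ has exponential moment at most 1 at $\theta$. The same holds for the sum over odd $i\ge3$. The term $i=1$ is at most $\kappa$.

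By Lemma 5.3, $\Phi(\sigma_y)\le\Phi(\sigma)/M+Z_y$, where

$$Z_y=\sum_i(X_i-n_i/M)+2\xi+1.$$

Hölder's inequality, applied to the even sum, the odd sum and $2\xi$, gives

$$\mathbb E\,e^{\theta Z_y/3}\le e^{\theta(\kappa+1)/3}\bigl(\mathbb E\,e^{2\theta\xi}\bigr)^{1/3}\le(2e)^{1/3}<2.$$

Since $\gamma M=\theta/3$, a second application over the $M$ spine tokens finishes the proof. ∎

### 5.4 The Separation

Fix an odd $M$ large enough for all the preceding estimates. Constants may now depend on $M$.

**Theorem 5.5.** *There is $c>0$ such that the following hold for all sufficiently large $d$ and every $k\ge1+\log_Md$, including $k=\infty$.*

1. *Every task on $G_k$ with goal level $d$ has $B(\mathcal S)\le\exp(o(d))$, uniformly in $k$.*
2. *The vertex $x_d$ has level $d$. If it is the only goal, then $\mathbb E[R(\mathcal S)]\ge\exp(cd)$ under every restart policy.*
3. *The same lower bound holds when the only goal is drawn uniformly from level $d$, with the expectation also taken over the goal.*
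4. *In $G_\infty$, an unending simple random walk visits $x_d$ with probability at most $\exp(-cd)$.*

*Proof.* Part 1 follows from Lemma 4.2, and Lemma 4.1 gives the level of $x_d$.

Consider the lazy walk that picks a uniform type and then a uniform letter of that type. Let $\mu_t$ be its law at time $t$. Condition on the $t$ types and merge runs of equal type. The resulting letters are independent, uniform and alternating. Group them into fresh cells, and reveal any remainder and pad it to one fixed cell. This is a source with $\Phi\le1$.

Take children through the first $J<k$ boards. Conditional on all revealed information, we obtain $M^J$ independent sources $\sigma_v$, whose products are the iterated spine sections of the walk. Fewer than $M^J$ sources are split along the way. Lemma 5.4 and conditional independence give

$$\mathbb E\exp\Bigl(\gamma\sum_v\Phi(\sigma_v)\Bigr)\le2\cdot2^{M^J}.$$

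Let $L=\lceil4/\gamma\rceil$. By Markov's inequality, except with probability $2\cdot2^{-M^J}$, more than half of these sources have $\Phi<L$. By (F), each such source has a fresh cell or has fewer than $L$ cells.

Choose the largest $J$ with $WLM^J\le d$. By Lemma 4.1, all $M^J$ corresponding sections of $x_d$ have word length at least $WL$ on the remaining boards. A source with fewer than $L$ cells cannot match its target section. A source with a fresh cell matches it with conditional probability at most $1/2$, since its product contains an independent uniform letter. Therefore, for every $t$,

$$\mu_t(x_d)\le2\cdot2^{-M^J}+2^{-M^J/2}\le\exp(-c_1d),\tag{5}$$

where $c_1>0$, because $M^J>d/(WLM)$.

Theorem 3.1 now gives part 2. A uniform goal equals $x_d$ with probability at least $1/N(d)=\exp(-o(d))$, so part 3 follows after decreasing $c$.

For part 4 we also need a bound at large times. Except with probability $\exp(-\Omega(t))$, the initial source has at least $t/(4W)$ cells. A parent with $n$ cells has children with at least $n/Q$ cells. For large $t$, choose instead the largest $J$ with $LQ^J\le t/(4W)$. Then no source $\sigma_v$ has fewer than $L$ cells, and the argument for (5) applies to any target. Since $Q=M^{24}$, it gives

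$$\mu_t(x)\le\exp(-c_2t^{1/24})\quad\text{for all }x\in G_\infty,\tag{6}$$

for some $c_2>0$ and all large $t$. Summing (5) over $t\le d^{24}$ and (6) over $t>d^{24}$ gives $\sum_t\mu_t(x_d)\le\exp(-\Omega(d))$. The lazy and ordinary walks have the same hitting probabilities, which completes the proof. ∎

With $k=1+\lceil\log_Md\rceil$, the group $G_k$ permutes at most $M^{4k}=O(d^4)$ points. Parts 1–3 thus hold on finite permutation puzzles of polynomial size with a fixed number of moves.

## 6 Discussion and Future Work

We have shown that duplicate detection can separate subexponential from exponential search even when all moves are reversible and all states look alike. No restart policy closes the gap. By Theorem 3.2, however, the cost of well-tuned RRW on such graphs is always quasi-polynomial in $N(d)$.

The result is a worst-case statement with very large constants, and it does not predict performance on standard benchmarks. It concerns unbiased walks for the stated generators. The expectation in part 3 may be dominated by rare goal positions, and we make no claim about typical positions or about many goals.

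Earlier work on random walks marks out the surrounding cases. For polynomial growth, the Gaussian estimates of Hebisch and Saloff-Coste (1993) make hitting probabilities at least inverse polynomial. Blachère, Haïssinsky, and Mathieu (2008) show that, along a typical trajectory, the exponential decay rate per step of the hitting probability equals the asymptotic entropy. That rate is zero under subexponential growth.

The closest argument we know is that of Amir and Kozma (2017). Their proof shows that if all positive harmonic functions are constant, then hitting probabilities decay subexponentially in every direction, and it goes on to deduce subexponential growth. Theorem 5.5 shows that subexponential growth does not imply subexponential decay. Polymerakis (2019) and Mukherjee, Samanta, and Thandar (2024) study related links between Green functions and harmonic functions.

Our straight words are modelled on the non-contracting element of infinite order in the Grigorchuk groups studied by Erschler (2004). Following a random walk through its sections goes back to Bartholdi and Virág (2005) and Kaimanovich (2005). The new ingredient is Lemma 5.4, which keeps linearly many sections jointly random with exponentially small failure probability.

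Three questions remain. Can the separation hold for every finite generating set, so that macro-operators cannot remove it? Can it hold for almost every vertex at the goal level? What is the best exponent $\alpha\in[1,2]$ in a general bound $\exp(O(\log^\alpha N))$ for RRW on bounded-degree Cayley graphs?
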